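\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}

\title{Exact Quantization of Low-Dimensional Objectives:\\ Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $g(Ax)+\psi(x)$ over the integer points of a box, where $A$ is an $m\times d$ integer matrix with entries bounded by $\Delta$, and $d\gg m$. For linear $\psi$, Dadush, L\'eonard, Rohwedder and Verschae reduced this problem to $d^m(m\Delta)^{O(m^2)}$ problems in $m$ variables. They asked whether the factor $d^m$ can be removed, in general or at least for convex $g$. We answer both questions.
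First, we define piecewise-affine regularizers on lattice cosets, and give a condition under which a relaxed solution can be quantized in every coordinate at no cost.
Second, we use this guarantee to remove the factor $d^m$ for every convex $g$ and every separable convex $\psi$. The running time is linear in $d$, and the dependence on $m$ and $\Delta$ remains $(2m\Delta)^{O(m^2)}$.
Third, we show that order $d^m$ oracle calls are necessary for concave $g$, while without upper bounds on the variables $(2m\Delta)^{O(m)}$ calls suffice for arbitrary $g$.
\end{abstract}

\section{Introduction}
A recurring task in discrete optimization is to choose many integer variables that interact only through a few linear measurements:
\begin{equation}\label{eq:main}
\min\Big\{\, g(Ax,v)+\psi(x) \;:\; x\in\Z^d,\ \ell\le x\le u,\ v\in\Z^k \Big\},
\qquad \psi(x)=\sum_{i=1}^d\psi_i(x_i).
\end{equation}
Here $A\in\Z^{m\times d}$ has entries of absolute value at most $\Delta$, and each $\psi_i$ is convex. We call $g$ the loss; it need not be separable. The vector $v$ holds a few additional integer variables and may be absent. We think of $m$, $k$ and $\Delta$ as small and of $d$ as large. Three examples show the scope of the model.
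\begin{itemize}
\item \textbf{Mixed-precision regression.} A linear model is fitted to $m$ samples, with grid-valued weights on features that take few integer values and real weights on the remaining features. Minimizing over the real weights leaves a convex loss of $Ax$, which is in general not separable.
\item \textbf{Mixed-integer programs with few coupling constraints.} Bounded integer variables are linked by $m$ equations to an arbitrary linear program. The optimal value of that program is a convex function of $Ax$.
\item \textbf{Integer programs with a few large columns.} In a system of $m$ equations, all but $k$ columns have small entries. The variables of the exceptional columns form $v$, and $g$ enforces the equations.
\end{itemize}

Let $k=0$ and let $\psi$ be linear. If $g$ is the indicator function of a point, Problem~\eqref{eq:main} is an integer program with $m$ constraints, which Eisenbrand and Weismantel \cite{EW} solve in time $d\,(m\Delta)^{O(m^2)}$. Their method searches near an optimum of the continuous relaxation. It extends to separable or sharp convex losses \cite{HPW}, but for a general convex loss the integer optimum can be far from the continuous one. Dadush, L\'eonard, Rohwedder and Verschae \cite{DLRV} handle an arbitrary loss by guessing a dual basis among $d^m$ candidates. Given an oracle for the problem with all but $m$ variables fixed, their algorithm takes $d^m(m\Delta)^{O(m^2)}$ steps. They ask whether the factor $d^m$ ``could be removed in general, or at least in the convex case'' \cite[Section~5]{DLRV}. They also point out that their exponent is $O(m^2)$ even without upper bounds, where ordinary integer programs need only $O(m)$.

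Our relaxations can be viewed as \textbf{piecewise-affine regularizers (PARs)}. Ma and Xiao \cite{MX} study objectives $g(Ax)+\Psi(x)$ in which the breakpoints of $\Psi$ lie on a quantization grid. They show that $\Psi$ can be chosen to interpolate a given penalty, and that for generic $A$ every critical point has at most $m$ coordinates off the grid. Their aim is approximate quantization by continuous methods. To obtain exact solutions, we interpolate $\psi$ only at those grid points for which $Ax$ lies in a prescribed lattice coset. If the coset is matched to the coordinates that have room to move, these coordinates absorb the error caused by the few that are off the grid.

Fixed-parameter tractability of the convex case is already known, at a much higher price. Merging equal columns and applying the algorithms of Lenstra and Kannan \cite{Lenstra,Kannan} takes time doubly exponential in $m$ \cite{DLRV}. More recently, Ligthart \cite{Ligthart} proved that value functions of separable convex integer programs are periodically convex, that is, convex along the cosets of a suitably dilated lattice. This line of work led to fixed-parameter algorithms for 4-block programs \cite{KLL,JOW}. It also covers programs with a few large coefficients, in time exponential in a power of $\Delta$ \cite[Theorem~19]{Ligthart}. These results apply to much wider classes of matrices than ours, and the idea of seeking convexity on cosets comes from them. For mixed-integer programs with few rows, a fast algorithm is known when the continuous columns also have small entries \cite{BKLO}. To our knowledge, no earlier algorithm for a general convex loss avoids both the factor $d^m$ and the doubly exponential dependence on $m$. We make the following contributions.
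\begin{itemize}
\item \textbf{Exact quantization guarantee.} A mixture of grid points whose images lie in a coset can be replaced by a single grid point with the same mean image and no larger penalty. It suffices that the mean image lies in the coset and that the lattice is generated by coordinates whose spread is at least $(2m\Delta)^{O(m)}$ (Theorem~\ref{thm:quant}).
\item \textbf{Convex losses.} Problem~\eqref{eq:main} can be solved in time $d\,(2m\Delta)^{O(m^2)}(k+1)^{O(k)}$ times a polynomial in the bit length (Theorem~\ref{thm:convex}). This answers the question of \cite{DLRV} positively in the convex case, and also allows nonlinear $\psi$.
\item \textbf{General losses.} The factor $d^m$ is necessary already for concave losses (Theorem~\ref{thm:lower}). For nonnegative variables without upper bounds, the exponent drops from $O(m^2)$ to $O(m)$ for every loss (Theorem~\ref{thm:nonneg}).
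\end{itemize}

Section~\ref{sec:par} introduces PARs on cosets and proves the quantization guarantee. Section~\ref{sec:alg} turns it into an algorithm for convex losses, and Section~\ref{sec:general} treats general losses. The appendix implements the standard subroutines.

\paragraph{Notations.}
We assume $m,\Delta\ge1$ and write
\[
G=(2m\Delta+1)^m .
\]
This number is at least $3$. It bounds $m$, $\Delta$, the number of distinct columns of $A$, and the absolute value of every minor of $A$. For $\Omega\subseteq[d]$, the matrix $A_\Omega$ consists of the columns indexed by $\Omega$, and $\Lambda_\Omega=A_\Omega\Z^\Omega$ is the lattice they generate. A vector $h$ is \emph{conformal} to $\delta$ if each $h_i$ lies between $0$ and $\delta_i$. We write $\norm{\cdot}$ for the Euclidean norm and $a_+=\max\{a,0\}$. A function on an integer interval is convex if its successive differences are nondecreasing.

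\section{PARs on cosets and quantization guarantees}\label{sec:par}
Throughout this section the bounds $\ell,u$ are finite integer vectors. We use two known facts about an integer matrix $M$ with $m$ rows and entries bounded by $\Delta$.
\begin{itemize}
\item \textbf{(Decomposition \cite{EHK})} Every integer vector in $\ker M$ is a sum of integer vectors in $\ker M$ that are conformal to it and have $\ell_1$-norm at most $G$.
\item \textbf{(Proximity \cite{EW})} Let $z$ be an optimal vertex for a linear objective over $\{z: Mz=b,\ \ell\le z\le u\}$. If this polytope has an integer point, then it has an optimal integer point within $\ell_1$-distance $mG$ of $z$.
\end{itemize}

\subsection{Coordinate-wise PAR}
Let $\Psi_i$ interpolate $\psi_i$ linearly between consecutive integers, and let $\Psi(z)=\sum_i\Psi_i(z_i)$. Our matrices are not generic, so we use an extreme-point statement, which resembles the guarantee of \cite{MX} but needs no genericity. In this form the dimension count is classical \cite{BF}, and it also underlies \cite{EW,DLRV}.

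\begin{lemma}[Partial quantization]\label{lem:partial}
Let $M$ be any matrix with $m'$ rows and let $\ell\le z\le u$. There is a point $z'$ with $Mz'=Mz$, $\lfloor z\rfloor\le z'\le\lceil z\rceil$ and $\Psi(z')\le\Psi(z)$ whose noninteger coordinates index linearly independent columns of $M$. In particular, at most $m'$ coordinates of $z'$ are not integers. For rational data, $z'$ can be found in polynomial time.
\end{lemma}
\begin{proof}
The function $\Psi$ is affine on the polytope $\{z': Mz'=Mz,\ \lfloor z\rfloor\le z'\le\lceil z\rceil\}$. Take a minimizing vertex.
\end{proof}

This already solves the problem when the image $Ax$ is prescribed. The following bound is known \cite{EHKKLO}; a short derivation from Lemma~\ref{lem:partial} is in the appendix.

\begin{proposition}\label{prop:fixed}
Let $M$ be an integer matrix with $m$ rows, at most $2G$ columns and entries bounded by $\Delta$. An integer-valued separable convex function can be minimized over the integer solutions of $Mx=b$ in a box in time $G^{O(m)}L^{O(1)}$. Here $L$ bounds the bit lengths of $b$, the bounds and the function values.
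\end{proposition}

\subsection{Exact quantization guarantee}
Let $\Omega\subseteq[d]$ and let $Y\subseteq\Z^m$ be a coset of $\Lambda_\Omega$. We define the quantization set and the \textbf{coset PAR} by
\begin{equation}\label{eq:cosetpar}
\begin{aligned}
\cQ_Y&=\{x\in\Z^d:\ \ell\le x\le u,\ Ax\in Y\},\\
\Psi_Y(z)&=\min\{\E\,\psi(X):\ X\text{ a random element of }\cQ_Y,\ \E X=z\}.
\end{aligned}
\end{equation}
The function $\Psi_Y$ is convex and piecewise affine, agrees with $\psi$ on $\cQ_Y$, and is $+\infty$ outside $\conv\cQ_Y$. For $Y=A\Z^d$ it equals $\Psi$, and it can only increase when $Y$ shrinks. Keeping a congruence inside a relaxation goes back to Gomory's corner polyhedra \cite{Gomory}.

\begin{example}
Let $A=(2\ \ 1)$, $0\le x_1\le N$, $0\le x_2\le1$ and $\psi(x)=x_2$. For an integer $0\le y\le 2N$, the least penalty of a grid point with $Ax=y$ is $y\bmod 2$. The coordinate-wise PAR gives $0$ for all these $y$, however large $N$ is. For $\Omega=\{1\}$, the coset PARs of $2\Z$ and $1+2\Z$ give the correct values.
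\end{example}

In the example, the right lattice is generated by the coordinate with a long range. The next theorem shows that this is a general rule.

\begin{theorem}[Exact quantization guarantee]\label{thm:quant}
Let $Y$ be a coset of $\Lambda_\Omega$, and let $X$ be a random element of $\cQ_Y$ with mean $z$. Suppose that $Az\in Y$ and
\begin{equation}\label{eq:spread}
\E|X_i-z_i|\ge 6G^5\qquad\text{for every }i\in\Omega .
\end{equation}
Then there is $x\in\cQ_Y$ with $Ax=Az$ and $\psi(x)\le\E\,\psi(X)$.
\end{theorem}

Three features of this statement matter for the algorithm.
\begin{itemize}
\item \textbf{The loss is unaffected.} The image $Az$ is preserved exactly. We therefore need no smoothness, sharpness or separability of $g$.
\item \textbf{The threshold is uniform.} It does not depend on $d$, on the box or on $\psi$.
\item \textbf{The lattice adapts to the mixture.} The index of $\Lambda_\Omega$ among the integer points of its span is at most $G$. A single modulus that works for all programs must be far larger. Replacing $2$ by $a$ in the example, with $0\le x_2<a$, gives the value function $y\bmod a$. It is convex along a long arithmetic progression only if $a$ divides the step. Already for one row, a universal modulus is thus a multiple of $\mathrm{lcm}(1,\dots,\Delta)=2^{\Omega(\Delta)}$.
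\end{itemize}

Before proving the theorem, we record a consequence of Cramer's rule. Let the columns of $A_B$ be linearly independent, and let $q$ be the absolute value of a nonzero maximal minor of $A_B$, with $q=1$ if $B$ is empty. Then $q\le G$, and
\begin{equation}\label{eq:cramer}
A_B\,\theta=b\in\Z^m\quad\Longrightarrow\quad q\theta\in\Z^B\ \text{ and }\ \norm{\theta}_\infty\le G\norm{b}_\infty .
\end{equation}

\begin{lemma}[Unbiased correction]\label{lem:correct}
Suppose $|\Omega|\le G$. For each $b\in\Lambda_\Omega$ there is a random vector $w\in\Z^\Omega$ with $A_\Omega w=b$ and $\norm{w}_\infty\le G(\norm{b}_\infty+G^3)$, such that $\E w$ is a linear function of $b$.
\end{lemma}
\begin{proof}
Fix $B\subseteq\Omega$ indexing a basis of the span of $\Lambda_\Omega$, let $q$ be as above, and put $N=\Omega\setminus B$. Start from any integer solution of $A_\Omega w=b$. By \eqref{eq:cramer}, changing $w_j$ for $j\in N$ by a multiple of $q$ can be compensated by an integer change of $w_B$. We may therefore replace each such $w_j$ by a mean-zero random integer in $(-q,q)$ with the same residue modulo $q$.

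Now $A_Bw_B=b-A_Nw_N$ and $\norm{A_Nw_N}_\infty\le G^3$, so \eqref{eq:cramer} gives the norm bound. Taking expectations gives $\E w_N=0$ and $A_B\,\E w_B=b$, which determine $\E w$ linearly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Deleting repeated columns from $\Omega$ does not change $\Lambda_\Omega$, so we assume $|\Omega|\le G$. Let $M$ be the matrix with $Mx=(Ax,x_\Omega)$. It has at most $2G$ rows.

\emph{Step 1: concentrating the mixture.}
Consider all random elements $X'$ of $\cQ_Y$ with
\begin{equation}\label{eq:admissible}
\E X'=z\qquad\text{and}\qquad \E\,\psi_i(X_i')\le\E\,\psi_i(X_i)\quad\text{for all }i .
\end{equation}
Their laws form a nonempty compact set. Choose $X'$ minimizing $\E\norm{MX'}^2$. We claim that any two points $x,x'$ of its support satisfy $\norm{M(x'-x)}\le2G^4$.

Put $\delta=x'-x$. Since $A\delta\in\Lambda_\Omega$, the vector $\delta$ extends to an integer kernel vector of $(A\ \ {-A_\Omega})$. Decomposing that vector gives $\delta=\sum_jh_j$, where each $h_j$ is an integer vector conformal to $\delta$ with $Ah_j\in\Lambda_\Omega$ and $\norm{h_j}_1\le G$. In particular, $\norm{Mh_j}_\infty\le G^2$.

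Apply Lemma~\ref{lem:partial}, with zero penalty, to the matrix with columns $Mh_j$ and the point $(\frac12,\dots,\frac12)$. We obtain coefficients in $[0,1]$ that represent $M\delta/2$, and at most $2G$ of them are fractional. Round those to a nearest integer, and let $h$ be the sum of the $h_j$ whose coefficient is now $1$. Then
\[
\norm{M(\delta-2h)}_\infty\le 2G^3,\qquad\text{so}\qquad \norm{M(\delta-2h)}\le\sqrt{2G}\cdot2G^3\le 2G^4 .
\]
The points $x+h$ and $x'-h$ lie coordinatewise between $x$ and $x'$, have sum $x+x'$, and belong to $\cQ_Y$. Move a small probability from $x$ to $x+h$, and the same probability from $x'$ to $x'-h$. By convexity of the $\psi_i$, this preserves \eqref{eq:admissible}. By the parallelogram law, it strictly decreases $\E\norm{MX'}^2$ if $\norm{M\delta}>2G^4$. This proves the claim. Since $z$ is in the convex hull of the support,
\begin{equation}\label{eq:concentrated}
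\norm{AX'-Az}_\infty\le2G^4\qquad\text{and}\qquad |X_i'-z_i|\le2G^4\quad(i\in\Omega).
\end{equation}

\emph{Step 2: restoring the image.}
The random vector $b=Az-AX'$ has mean zero. It lies in $\Lambda_\Omega$, because both $Az$ and $AX'$ lie in $Y$. Given $X'$, draw $w$ from Lemma~\ref{lem:correct}, and obtain $X''$ by adding $w$ to the coordinates of $X'$ in $\Omega$. Then $X''$ is an integer vector, $AX''=Az$ always, and $\E X''=z$. Outside $\Omega$ it agrees with $X'$. For $i\in\Omega$, \eqref{eq:concentrated} gives
\[
|X_i''-z_i|\le2G^4+G(2G^4+G^3)\le\rho:=3G^5 .
\]

\emph{Step 3: paying for the correction.}
Fix $i\in\Omega$, and put $U=X_i''-z_i$ and $V=X_i-z_i$. Both have mean zero, and \eqref{eq:spread} gives $\E V_+=\E(-V)_+\ge\rho$. Thus $V$ takes a value at least $\rho$ and a value at most $-\rho$, which implies $\ell_i\le X_i''\le u_i$. For every $a\ge0$,
\[
\E(U-a)_+\le(\rho-a)_+\le(\E V_+-a)_+\le\E(V-a)_+ ,
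\]
and the same holds for $-U$ and $-V$. The convex piecewise-affine function $\xi\mapsto\Psi_i(z_i+\xi)$ is an affine function plus a nonnegative combination of functions $(\xi-a)_+$ and $(-\xi-a)_+$ with $a\ge0$. Hence $\E\,\psi_i(X_i'')\le\E\,\psi_i(X_i)$.

For $i\notin\Omega$ the same inequality follows from \eqref{eq:admissible}. Therefore $\E\,\psi(X'')\le\E\,\psi(X)$, and some value of $X''$ has all the required properties.
\end{proof}

\section{Optimization algorithm for convex losses}\label{sec:alg}
We first specify how the input is given.

\begin{assumption}\label{ass:input}
The data of Problem~\eqref{eq:main} satisfy the following conditions for a given integer $L\ge\log_2 d$.
\begin{itemize}
\item \textbf{(Bounded domain)} The bounds $\ell_i,u_i$ are integers of at most $L$ bits, and $g(y,v)=+\infty$ whenever $\norm{v}_\infty>2^L$.
\item \textbf{(Separable convex penalty)} Each $\psi_i$ is convex, takes integer values of at most $L$ bits, and is given by an evaluation oracle.
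\item \textbf{(Convex loss)} The function $g:\R^{m+k}\to\R\cup\{+\infty\}$ is closed and convex. At a rational point $p$, an oracle returns either $g(p)$ and a subgradient, or an inequality that holds on the domain of $g$ and fails at $p$. Its answers are rational, of size polynomial in $L$ and the size of $p$.
\end{itemize}
\end{assumption}

\begin{theorem}[Convex losses]\label{thm:convex}
Under Assumption~\ref{ass:input}, a deterministic algorithm finds an optimal solution of Problem~\eqref{eq:main}, or reports that no solution has finite value, in time
\[
d\cdot(2m\Delta)^{O(m^2)}\,(k+1)^{O(k)}\,L^{O(1)} .
\]
\end{theorem}

For $k=0$, the dependence on $d$, $m$ and $\Delta$ has the same form as in the algorithm of \cite{EW} for linear integer programs. The dependence on $k$ has the same form as in \cite{Kannan}. The following consequence removes the factor $d^m$ from Corollaries~3 and~4 of \cite{DLRV} for explicitly given bounded programs, and combines them.

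\begin{corollary}\label{cor:mip}
Let $B$ and $C$ be arbitrary rational matrices, and let $P$ be a rational polytope given by inequalities. A linear function can be minimized over
\[
\{(x,v,w):\ Ax+Bv+Cw=b,\ \ \ell\le x\le u,\ \ (v,w)\in P,\ \ x\in\Z^d,\ v\in\Z^k,\ w\text{ real}\}
\]
in time $(2m\Delta)^{O(m^2)}(k+1)^{O(k)}$ times a polynomial in the input size.
\end{corollary}
\begin{proof}
Scale the costs to be integers, and let $\psi$ be the cost of $x$. Let $g(y,v)$ be the least cost of $(v,w)$ over all $w$ with $(v,w)\in P$ and $y+Bv+Cw=b$. This function is closed and convex, and linear programming duality provides its oracle.
\end{proof}

The rest of this section proves Theorem~\ref{thm:convex}.

\subsection{Relaxations and subroutines}
\paragraph{Preprocessing.}
We replace each class of variables with equal columns by their sum. The penalty of a value of the sum is the least total penalty of the class with that sum. Its successive differences are those of the individual $\psi_i$, merged in increasing order, so it is convex. We can evaluate it, and recover the individual variables, in time $dL^{O(1)}$: binary search for the largest difference that is used, with an inner binary search for each variable. At the cost of this factor in the running time, we assume from now on that $d\le G$.

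All finite objective values are rationals of polynomial size. By binary search it suffices to solve the following problem for a rational threshold $\tau$: find a \emph{$\tau$-solution}, meaning a feasible $(x,v)$ of value at most $\tau$, or report that there is none.

\paragraph{Nodes.}
A node is a triple $(\Omega,Y,H)$, where $Y$ is a coset of $\Lambda_\Omega$ and $H\subseteq\R^{m+k}$ is a rational affine subspace. We call $(Az,v)$ the \emph{image} of $(z,v)$. The node \emph{covers} the $\tau$-solutions whose image lies in $(Y\times\Z^k)\cap H$. All of them belong to the relaxation
\begin{equation}\label{eq:K}
K=\big\{(z,v)\in\R^d\times\Z^k:\ (Az,v)\in(Y\times\Z^k)\cap H,\ \ g(Az,v)+\Psi_Y(z)\le\tau\big\}.
\end{equation}
Only the image is required to be integral here, so $K$ is described by at most $m+k$ integer variables. Let $\Pi$ be the finite set of images of points of $K$. If $K$ is nonempty, put
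\[
\alpha_i=\Big\lceil\min_{(z,v)\in K}z_i\Big\rceil,\qquad
\beta_i=\Big\lfloor\max_{(z,v)\in K}z_i\Big\rfloor .
\]
The next proposition collects what can be computed at a node. Its proof, in the appendix, combines Proposition~\ref{prop:fixed} with the ellipsoid method and the tools of Lenstra's algorithm.

\begin{proposition}\label{prop:sub}
Suppose $Y$ and $H$ have descriptions of size polynomial in $m$, $k$, $L$ and $\log G$. Each of the following tasks takes time $G^{O(m)}(m+k+1)^{O(m+k)}L^{O(1)}$.
\begin{itemize}
\item[(a)] Decide whether $K$ is empty. If it is not, compute $\alpha$ and $\beta$. For each $i$, also compute the images $p^{i,-}$ and $p^{i,+}$ of two points of $K$ with $z_i\le\alpha_i$ and $z_i\ge\beta_i$, respectively.
\item[(b)] For nonempty $K$, find affinely independent $p_0,\dots,p_r\in\Pi$ such that every point of $\Pi$ is an affine combination of them with coefficients in $[-2,2]$.
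\item[(c)] Let $S=\conv\{p_0,\dots,p_r\}$, let $\Gamma=(Y\times\Z^k)\cap\aff S$, and let $\bar p$ be the average of the $2d$ points $p^{i,\pm}$. Either find a point of $\Gamma$ in $\frac12(\bar p+S)$, or find a nonconstant affine function $\varphi$ on $\aff S$ that is integral on $\Gamma$ and satisfies $\varphi(p_0)=0$ and $\max_j|\varphi(p_j)|\le(r+1)^{O(1)}$. The size of $\varphi$ is polynomial in the sizes of $p_0,\dots,p_r$ and of a basis of $\Lambda_\Omega$.
\end{itemize}
\end{proposition}

\subsection{Branching algorithm}
Set $R=24G^6$. Start at the node $([d],A\Z^d,\R^{m+k})$, and process each node as follows.
\begin{enumerate}
\item If $K$ is empty, discard the node. Otherwise compute $\Omega'=\{i\in\Omega:\beta_i-\alpha_i\ge R\}$.
\item \textbf{Coset branching.} If $\Omega'\ne\Omega$, create one child $(\Omega',Y',H)$ for each distinct coset
\[
Y'=b+\Lambda_{\Omega'}\qquad\text{with}\qquad b\in Y,\quad\norm{b-A\alpha}_\infty\le d\Delta R,
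\]
and finish the node. Otherwise run parts (b) and (c) of Proposition~\ref{prop:sub}.
\item \textbf{Quantization.} If part (c) returns a point $(y,v)$, use Proposition~\ref{prop:fixed} to minimize $\psi$ over the integer points of the box with $Ax=y$. Output $(x,v)$ and stop.
\item \textbf{Hyperplane branching.} If part (c) returns $\varphi$, create one child $(\Omega,Y,H_t)$ for each integer $t$ with $|t|\le2r\max_j|\varphi(p_j)|$, where $H_t=\{p\in\aff S:\varphi(p)=t\}$.
\end{enumerate}
If no node produces an output, report that there is no $\tau$-solution.

Step~4 is the branching step of Lenstra's algorithm. Step~2 is what makes the relaxation strong enough: it refines the lattice until every generating coordinate has a long range.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
We check that the output is correct, that no solution is lost, and that the tree is small.

\emph{The output is a $\tau$-solution.}
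Suppose Step~3 is reached with $(y,v)\in\Gamma\cap\frac12(\bar p+S)$. Then $(y,v)$ is a convex combination, with weights $\theta_j$, of the images of points $(z^j,v^j)\in K$. The $2d$ points from part~(a) appear with weight $1/(4d)$ each. Define $X\in\cQ_Y$ by choosing $j$ with probability $\theta_j$ and then sampling from a law that attains $\Psi_Y(z^j)$ in \eqref{eq:cosetpar}. Its mean $z$ satisfies $Az=y\in Y$. By convexity of $g$,
\[
g(y,v)+\E\,\psi(X)\le\sum_j\theta_j\big(g(Az^j,v^j)+\Psi_Y(z^j)\big)\le\tau .
\]
Since $\Omega'=\Omega$, Jensen's inequality gives, for every $i\in\Omega$,
\[
\E|X_i-z_i|\ge\sum_j\theta_j|z_i^j-z_i|\ge\frac{\beta_i-\alpha_i}{4d}\ge\frac{R}{4G}=6G^5 .
\]
By Theorem~\ref{thm:quant}, some integer point $x$ of the box has $Ax=y$ and $\psi(x)\le\E\,\psi(X)$. Hence Step~3 outputs a $\tau$-solution.

\emph{No solution is lost.}
In passing to a child, $Y$ and $H$ can only shrink and $\Psi_Y$ can only increase, so $K$ can only shrink. A coordinate that has left $\Omega$ therefore satisfies $\beta_i-\alpha_i<R$ at all later nodes.

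Let $(x,v)$ be a $\tau$-solution covered by a node. It belongs to $K$, so the node is not discarded, and $\alpha\le x\le\beta$. In Step~2, let $N=[d]\setminus\Omega'$ and $b=A\alpha+A_N(x-\alpha)_N$. Then $\norm{b-A\alpha}_\infty\le d\Delta R$ and $Ax-b\in\Lambda_{\Omega'}\subseteq\Lambda_\Omega$. Thus $b\in Y$, and the child with coset $b+\Lambda_{\Omega'}$ covers $(x,v)$. In Step~4, the image $p=(Ax,v)$ lies in $\Pi\subseteq\Gamma$. So $\varphi(p)$ is an integer, and part~(b) gives $|\varphi(p)|\le2r\max_j|\varphi(p_j)|$. Again a child covers $(x,v)$.

Each branching decreases $|\Omega|$ or $\dim H$, so the depth is at most $d+m+k$. The root covers all $\tau$-solutions. If there is one, the algorithm must therefore reach Step~3.

\emph{The tree is small.}
The number of leaves of a finite rooted tree is at most the largest product of the numbers of children along a path from the root. We bound this product. A path has at most $m+k$ hyperplane branchings, which contribute $(m+k+1)^{O(m+k)}$.

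For coset branchings, note that every $\Lambda_\Omega$ has index at most $G$ among the integer points of its span. Indeed, the sublattice generated by a column basis has index equal to the greatest common divisor of its maximal minors. A branching that preserves the rank has at most $[\Lambda_\Omega:\Lambda_{\Omega'}]$ children. Over all such branchings at one rank, these indices multiply to the index of the last lattice in the first, which is at most $G$. All rank-preserving branchings together thus contribute at most $G^{m+1}$.

Now consider a branching that lowers the rank by $e\ge1$. Extend a column basis of $A_{\Omega'}$ by $e$ columns to a column basis of $A_\Omega$. Fix one point $b_0$ among those used in Step~2, and expand each $b-b_0$ in this basis. By \eqref{eq:cramer}, each of the $e$ additional coefficients is a multiple of $1/q$ of absolute value at most $2Gd\Delta R$, so it takes $G^{O(1)}$ values. Points $b$ that agree in these coefficients differ by integer vectors in the span of $\Lambda_{\Omega'}$, so they lie in at most $G$ cosets of $\Lambda_{\Omega'}$. The node thus has $G^{O(e)}$ children. The rank drops along a path sum to at most $m$, so these branchings contribute $G^{O(m)}$.

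\emph{Running time.}
The tree has $G^{O(m)}(m+k+1)^{O(m+k)}$ nodes. Descriptions do not grow with the depth. Each $Y$ is given by a point of the cube in Step~2 and a lattice generated by columns of $A$. Each $H_t$ is computed from such a lattice and from integer points of the original bounded domain. Hence Proposition~\ref{prop:sub} applies at every node. Step~2 inspects $G^{O(m)}$ integer points and compares their cosets using Hermite normal forms. Finally, $G^{O(m)}=(2m\Delta)^{O(m^2)}$ and $(m+k+1)^{O(m+k)}\le(m+1)^{O(m)}(k+1)^{O(k)}$. Including the preprocessing and the search over $\tau$ gives the stated bound.
\end{proof}

\section{Guarantees for general losses}\label{sec:general}
We now drop convexity and work in the model of \cite{DLRV}. Here $k=0$, $\psi(x)=c^\top x$ with $c\in\Z^d$, and $g$ is arbitrary. A call to the \emph{restriction oracle} fixes all but at most $m$ variables. It returns an optimal choice of the remaining variables and its value, if such a choice exists. The complexity turns out to depend sharply on the presence of upper bounds.

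\subsection{Bounded variables}
\begin{theorem}[Lower bound]\label{thm:lower}
Let $m$ divide $d$. There are a matrix $A\in\{0,1\}^{m\times d}$, a cost vector $c$ and a family of concave losses with the following property. Any randomized algorithm that minimizes $g(Ax)+c^\top x$ over $\{0,1\}^d$ with probability at least $1/2$, for every $g$ in the family, makes at least $\frac12(d/2m)^m-1$ calls to the restriction oracle in the worst case.
\end{theorem}

For fixed $m$ this matches the upper bound of \cite{DLRV} up to a constant factor. The construction uses a concave loss to cancel the curvature of a PAR.

\begin{proof}
Let $s=d/m$ and $D=\{0,\dots,s\}^m$. For each $j\in[m]$, take $s$ variables whose column is the $j$-th unit vector, with costs $1,3,\dots,2s-1$. The least cost of a solution with image $y\in D$ is $\norm{y}^2$. For $y^\circ\in D$, define on $D$
\[
g_{y^\circ}(y)=-\norm{y}^2-\tfrac12\,\mathbf 1[y=y^\circ].
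\]
This is the restriction of a concave function. To see this, take the minimum of the tangent planes to $-\norm{y}^2$ at the points of $D$, with the plane at $y^\circ$ lowered by $1/2$. Each tangent plane exceeds $-\norm{y}^2$ by at least $1$ at all other integer points, so this minimum agrees with $g_{y^\circ}$ on $D$. Every optimal solution for $g_{y^\circ}$ has image $y^\circ$.

Fix a rule for breaking ties in the oracle. A call involves at most $2^m$ images, and unless $y^\circ$ is among them, its answer is the same as for the loss $-\norm{y}^2$. Fix the random bits of an algorithm that makes at most $T$ calls, and run it with the answers for $-\norm{y}^2$. It can succeed on $g_{y^\circ}$ only if $y^\circ$ is involved in one of these calls or is the image of the output. For uniformly random $y^\circ$, its success probability is thus at most $(2^mT+1)/(s+1)^m$, and the bound follows.
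\end{proof}

\paragraph{A stronger oracle.}
Merging variables does not help. Suppose a call may minimize $g$ plus any linear function over any integer box in $D$. At a point that is not a corner of the box, $-\norm{y}^2$ exceeds its average over two opposite neighbors in the box by $1$. Such a point is not a minimizer even when its value is lowered by $1/2$. The answer therefore depends on $y^\circ$ only if $y^\circ$ is one of at most $2^m$ corners, and the same bound holds.

\subsection{Variables without upper bounds}
\begin{theorem}[Nonnegative variables]\label{thm:nonneg}
Let $g$ be arbitrary, and suppose that $g(Ax)+c^\top x$ attains a finite minimum over $\Z_{\ge0}^d$. A minimizer can be found with $(2m\Delta)^{O(m)}$ calls to the restriction oracle and $O(dm)+(2m\Delta)^{O(m)}$ further arithmetic operations.
\end{theorem}

\paragraph{Comparison with earlier bounds.}
The bound of \cite{DLRV} in this setting is $(m\Delta)^{O(m^2)}$. The problem includes feasibility of $Ax=b$ over $\Z^d_{\ge0}$. Under the Exponential Time Hypothesis, that problem has no algorithm with parameter dependence $2^{o(m\log m)}$, even for $\Delta=1$ \cite{KPW}. In this sense the exponent $O(m)$ is optimal.

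The proof gives an integer counterpart of Lemma~\ref{lem:partial}: outside $m$ coordinates, some optimal solution comes from a short list that does not depend on $g$. It combines three known ideas. Optimal solutions are closed under decreasing coordinates \cite{HT}, they can be chosen with small support \cite{ES}, and counting their subsolutions bounds a product of their entries \cite{Gomory}. The saving comes from looking up the support in a table indexed by its image, rather than guessing its columns one by one.

\begin{proof}
Order integer vectors first by $c^\top x$, then by $\sum_ix_i$, and then lexicographically. This total order is invariant under translation. Call $x\in\Z^d_{\ge0}$ \emph{reduced} if it is the least nonnegative integer vector with image $Ax$. Among the minimizers with one fixed image there is a least one, so some minimizer $x^\star$ is reduced.

Every integer vector $x'$ with $0\le x'\le x^\star$ is reduced. Otherwise we could replace $x'$ inside $x^\star$ by a smaller vector with the same image. In particular, these vectors have pairwise distinct images. Also, among variables with equal columns, $x^\star$ uses only the one whose unit vector is least. We delete the others, so that $d\le G$.

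\emph{The support.}
Let $S$ be the support of $x^\star$. The indicator vectors of its subsets have distinct images, so $2^{|S|}\le(|S|\Delta+1)^m$. Hence $|S|\le s$ for an explicit integer $s=O(m\log(2m\Delta))$ with $s\ge1$.

For $0\le j\le s$ and $b\in\Z^m$ with $\norm{b}_\infty\le s\Delta$, let $x(j,b)$ be the least nonnegative integer vector with image $b$ and coordinate sum at most $j$, if there is one. By translation invariance, $x(j,b)$ is the least of $x(j-1,b)$ and the vectors $x(j-1,b-Ae_i)+e_i$ that are defined. The whole table is therefore computable in $(2m\Delta)^{O(m)}$ operations. Since the indicator vector $\mathbf 1_S$ is reduced, it equals $x(s,A\mathbf 1_S)$. This leaves at most $(2s\Delta+1)^m$ candidates for $S$.

\emph{The small entries.}
If $|S|\le m$, put $I=S$. Otherwise let $I$ index $m$ largest entries of $x^\star$, and let $t$ be the largest remaining entry. The integer vectors with $0\le x_i'\le\min\{x_i^\star,t\}$ have distinct images, and each coordinate of an image takes at most $s\Delta t+1$ values. Thus
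\[
(t+1)^m\prod_{i\in S\setminus I}(x_i^\star+1)\le(s\Delta t+1)^m,
\qquad\text{so}\qquad
\prod_{i\in S\setminus I}(x_i^\star+1)\le Q:=(s\Delta)^m .
\]
For any length $j$, the number of $j$-tuples of integers at least $2$ with product at most $Q$ is at most $Q^2\big(\sum_{a\ge2}a^{-2}\big)^j\le Q^2$. The same bound holds for their prefixes, so the tuples can be listed by extending prefixes.

We enumerate $S$, the subset $I\subseteq S$, and the entries on $S\setminus I$. There are at most $(2s\Delta+1)^m\,2^s\,Q^2=(2m\Delta)^{O(m)}$ choices. For each, we set the variables outside $S$ to zero and call the oracle on $I$. One call has $x^\star$ among its feasible points, so the best answer is optimal.
\end{proof}

\section{Conclusion and future directions}
A coordinate-wise PAR quantizes all but $m$ coordinates. We showed that a PAR on a suitable lattice coset quantizes the remaining ones as well, provided that the generating coordinates have room to move. This gives an exact algorithm for every convex low-dimensional loss, with running time linear in the number of variables and parameter dependence $(2m\Delta)^{O(m^2)}$. For general losses, the factor $d^m$ is necessary when the variables have upper bounds, and $(2m\Delta)^{O(m)}$ oracle calls suffice when they do not.

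Three questions are not settled here.
\begin{itemize}
\item \textbf{The exponent with upper bounds.} We do not improve the exponent $O(m^2)$ for bounded variables. It enters both through Proposition~\ref{prop:fixed} and through coset branching. Can a convex loss be handled with only $(2m\Delta)^{O(m)}$ separable subproblems?
\item \textbf{Block-structured constraints.} Our preprocessing merges equal columns, which is not possible when variables also appear in local constraints. A version of Theorem~\ref{thm:quant} for blocks could give a comparable bound for $n$-fold programs with a convex loss on the linking rows.
\item \textbf{Weaker access to the loss.} We use subgradients at rational points. It would be useful to obtain the same bound from comparisons of objective values at integer points.
\end{itemize}

\appendix
\section{Proofs for Subroutines}
We use the following standard results.
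\begin{itemize}
\item \textbf{(Optimization and separation \cite{GLS})} For rational polyhedra with a known bound on the size of their vertices and rays, or of their defining inequalities, exact linear optimization and exact separation reduce to each other in polynomial time.
\item \textbf{(Convex integer feasibility \cite{Lenstra,Kannan,GLS,Dadush})} Given an exact separation oracle for a closed convex subset of $[-2^L,2^L]^r$, one can find an integer point in it, or show that there is none, in $(r+1)^{O(r)}$ times polynomially many steps and oracle calls.
\item \textbf{(Flatness \cite{KL})} An $r$-dimensional convex body that contains no point of a full-rank lattice has width $O(r^2)$ along some nonzero vector of the dual lattice.
\item \textbf{(Shortest vectors \cite{Kannan})} A nonzero vector minimizing a rational positive definite quadratic form on a lattice of rank $r$ can be found in $(r+1)^{O(r)}$ times polynomially many steps.
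\end{itemize}

\subsection{Proof of Proposition~\ref{prop:fixed}}
Minimize the coordinate-wise PAR $\Psi$ over the real solutions of $Mz=b$ in the box. This is a linear program with a separation oracle, since subgradients of $\Psi$ are differences of function values. If it is feasible, Lemma~\ref{lem:partial} gives a minimizer $z$ whose fractional coordinates index independent columns.

For the analysis only, write $x_i-\ell_i$ as a sum of $u_i-\ell_i$ variables in $[0,1]$ whose costs are the successive differences of $\psi_i$. By convexity it is optimal to fill these variables in order. Thus $z$ corresponds to an optimal vertex of a linear program with $m$ rows and entries bounded by $\Delta$. By proximity, if an integer solution exists, then some optimal one has the form $\lfloor z\rfloor+h$ with $\norm{h}_1\le m(G+1)$.

We find an optimal solution by dynamic programming over the coordinates, allowing $|h_i|\le m(G+1)$. The state is the partial sum of $Mh$, restricted to the cube of radius $m\Delta(G+1)$. There are $G^{O(m)}$ states and transitions. \qed

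\subsection{Proof of Proposition~\ref{prop:sub}}
\paragraph{Access to the coset PAR.}
The epigraph $E$ of $\Psi_Y$ is the convex hull of the points $(x,\psi(x))$ with $x\in\cQ_Y$, plus the upward ray. Linear optimization over $E$ therefore amounts to minimizing $a^\top x+\lambda\psi(x)$ over $\cQ_Y$ with $\lambda\ge0$. Write $Y=y_0+\Lambda_\Omega$. The condition $Ax\in Y$ becomes $Ax-A_\Omega w=y_0$ with $w$ integral, and Lemma~\ref{lem:correct} lets us confine $w$ to a box of polynomial bit length. After clearing denominators, Proposition~\ref{prop:fixed} solves this problem.

Let $E'$ be $E$, possibly intersected with one constraint $z_i\le t$ or $z_i\ge t$, and let $\bar E=\{(Az,s):(z,s)\in E'\}$. Applying the equivalence of optimization and separation three times, we can separate over $E'$, optimize over $E'$ and hence over $\bar E$, and separate over $\bar E$. Since $d\le G$, this takes $G^{O(m)}$ times polynomially many steps.

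\paragraph{Searching the relaxation.}
Consider the bounded closed convex set
\[
C=\{p=(y,v):\ g(p)<\infty,\ (y,\tau-g(p))\in\bar E\}.
\]
To separate a rational point $p=(y,v)$ from $C$, first query $g$. If $g(p)=\infty$, the oracle supplies the inequality. Otherwise let $\xi$ be a subgradient, and test $(y,\tau-g(p))$ against $\bar E$, which we may assume nonempty. If the test fails, it yields a violated inequality $a^\top y'+\lambda s'\ge\gamma$ valid on $\bar E$. Here $\lambda\ge0$, since $\bar E$ is closed upward. Every $p'=(y',v')\in C$ then satisfies
\[
a^\top y'+\lambda\big(\tau-g(p)-\xi^\top(p'-p)\big)\ge\gamma ,
\]
while $p$ does not.

Parametrize the affine lattice $(Y\times\Z^k)\cap H$ using a Hermite normal form. Convex integer feasibility now finds a point of this lattice in $C$, or shows that there is none, within the stated time. These points are exactly the images of the points of $K$ that satisfy the optional constraint on $z_i$. We may also impose a linear inequality on $p$. By binary search, we can thus optimize any rational affine function over $\Pi$.

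\paragraph{Part (a).}
The number $\beta_i$ is the largest integer $t$ for which $K$ has a point with $z_i\ge t$. Binary search finds it, together with $p^{i,+}$. The same applies to $\alpha_i$ and $p^{i,-}$.

\paragraph{Part (b).}
We follow Lenstra \cite{Lenstra}. Start with one point of $\Pi$. As long as some point of $\Pi$ violates an equation defining the affine hull of the chosen points, add it. This gives a simplex with the same affine hull as $\Pi$. Next maximize and minimize each barycentric coordinate over $\Pi$. If one exceeds $2$ in absolute value at a point $p$, replace the corresponding vertex by $p$, which more than doubles the volume. An $r$-dimensional integer simplex has volume at least $1/r!$, and $\Pi$ lies in a box of polynomial bit length. The process therefore stops after polynomially many replacements.

\paragraph{Part (c).}
The affine lattice $\Gamma$ contains the vertices of $S$, so it has full rank in $\aff S$. The simplex $\frac12(\bar p+S)$ also lies in $\aff S$. Search it for a point of $\Gamma$ by convex integer feasibility. If $r=0$, it equals $\{p_0\}$ and the search succeeds.

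Suppose the search fails. The affine functions on $\aff S$ that vanish at $p_0$ and are integral on $\Gamma$ form the dual lattice of $\Gamma-p_0$. By flatness, a nonzero one has width $O(r^2)$ on $\frac12(\bar p+S)$, and hence on $S$. So the positive definite form $\sum_j\varphi(p_j)^2$ takes a value $O(r^5)$ at a nonzero point of this lattice. A shortest vector for the form is the required $\varphi$. It is computed from $p_0,\dots,p_r$ and $\Lambda_\Omega$ alone, and its size is polynomial in theirs. \qed

\end{document}
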